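# A second law of thermodynamics for competing strategic traders in the Glosten-Milgrom model without bluffing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second law of the Glosten-Milgrom model, $\mathbb E[G_n]\le T\,I(Y;X_{1:n})$, is known for informed traders who take every opportunity to trade. We let $N$ long-lived, identically informed traders choose their trading frequencies as arbitrary functions of their common information and of the public order flow. Loss-making trades (bluffs) are forbidden, the horizon is fixed or geometric, and the informed fraction is bounded away from 1. For a binary asset and any $N\ge2$, every equilibrium satisfies $\mathbb E[G_n]\le T\,(I(Y;X_{1:n})+C/N^2)$ and has expected cumulative pricing error $O(T^2)$, uniformly in the horizon. For $N=1$, the gain grows as the square root of the horizon. When $N$ exceeds a fixed threshold, the expected gain is $O(T)$ and the expected cumulative pricing error is $O(T^2)$ for every asset of unit variance, even if the traders share a secret random key.

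## I. Introduction

Touzo, Marsili and Zagier [1] assigned a temperature $T$ to the Glosten-Milgrom market [3] and proved that informed traders gain at most $T$ times the entropy of the asset value. Carmier [2] refined this into a bound, valid at every step, by $T$ times the information revealed so far.

Both results take the behavior of the informed traders as given. But the temperature is of order $1/\nu$, where $\nu$ is the frequency of informed orders, so traders can heat the market simply by trading less often. Carmier observes that a single trader may treat $\nu$ as a free parameter, suggests $\nu\sim\tau^{-1/2}$ for a horizon $\tau$, and remarks that a population arguably does not have this freedom. Whether it does decides the status of the law. A finite group would profit from slowing down together, and its members interact repeatedly and can make their behavior depend on past orders. The bound could therefore be an artefact of myopia.

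We show that it is not, for traders who share the same information, condition on the public order flow and cannot bluff:

> *A single trader who knows the value of a binary asset extracts an unbounded gain from it as the horizon grows. Two or more such traders, whatever equilibrium they play, gain at most $T$ times the information they reveal, plus $CT/N^2$.*

The closest earlier results concern Kyle's auction model [4]. Holden and Subrahmanyam [5] found that identically informed traders race each other and reveal their information almost at once. Their analysis, like the work on imperfectly correlated signals [6–8], is confined to Gaussian values and linear equilibria, so it does not rule out history-dependent collusion. Ostrovsky [9] proved that prices aggregate information in the limit in all equilibria, for separable securities. His is a convergence result, not a bound on gains. Sonntag [10] recently bounded the rent of a binary duopoly by $O(\Delta^{1/6})$, where $\Delta$ is the interval between auctions, for equilibria satisfying two structural hypotheses. He lists the dynamic game with several insiders outside the affine class as open.

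Our market is the sequential one, in which Back and Baruch [11] studied a single trader choosing his intensity. Our bounds require no linearity, symmetry, Markov property or regularity of the equilibrium. One idea comes from repeated games: when deviations are hidden in noise, deterring them forces continuation payoffs to fluctuate, and only so much fluctuation is available [12, 13]. The difficulty here is that no horizon-free bound on those payoffs is known in advance. That bound is what we have to prove.

Section II defines the game and states the results. Section III proves the bounds for competing traders, and Section IV treats the single trader. Section V discusses the assumptions.

## II. Notations and main results

There are $N$ informed traders. All of them know a random state $\omega$, which the market maker does not know. The asset value $Y=Y(\omega)$ is square integrable and not constant. The state may contain more than $Y$, for instance a secret key used to coordinate. The *binary model* is the case $\omega=Y\in\{0,1\}$, with $\theta_0=\mathbb P(Y=1)\in(0,1)$.

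Each step produces one order $X_n\in\{+1,-1\}$, a buy or a sell. A trader is drawn at random. With probability $1-\nu$ he is a noise trader, who buys or sells with equal probability. With probability $\nu/N$ he is informed trader $i$, who may trade or decline. If he declines, nobody else notices and the draw is repeated.

The market maker observes the history $h$ of orders. Write $\theta(h)=\mathbb E[Y|h]$ and $\theta_n=\theta(X_{1:n})$. She posts quotes $b\le a$ satisfying
$$a=\theta(h+),\qquad b=\theta(h-).$$
*Bluffing is forbidden*: an informed trader may buy only if $Y\ge a$ and sell only if $Y\le b$. Informed orders thus have a common direction $d$ (fixed as part of the strategy profile if $Y=a=b$) and earn the *margin*
$$e=(Y-a)^++(b-Y)^+ .$$
If nobody ever declines, the binary model is exactly that of [1, 2], whose temperature is
$$T=\left(\frac{1+\nu}{2}\log\frac{1+\nu}{1-\nu}\right)^{-1}.$$

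We fix $\bar\nu<1$ and assume $0<\nu\le\bar\nu$ throughout. **The positive constants $c,C$ depend only on $\bar\nu$** (and, in auxiliary statements, on the exponents appearing there). They may change from line to line. In particular $c\le\nu T\le1$.

The game lasts $\zeta$ steps. Given an integer $\tau\ge2$, either $\zeta=\tau$, or $\zeta$ is an independent geometric variable with $\mathbb P(\zeta>n)=(1-1/\tau)^n$. A history of length $n$ is *live* if $\mathbb P(\zeta>n)>0$. Conditioning on it includes conditioning on $\zeta>n$, and we set
$$\delta=\mathbb P(\zeta>n+1\,|\,\zeta>n)\in\{0\}\cup[\tfrac12,1].$$
The total gain of the informed traders after $n$ steps is $G_n$. Orders, beliefs and gains are frozen after step $\zeta$, and $G=G_\zeta$.

A strategy gives the probability of accepting a draw as a measurable function of $(\omega,h)$. Put $\kappa=2\nu/(1-\nu)$. Let $\alpha_i\in[0,\kappa/N]$ be $\kappa/N$ times the acceptance probability of trader $i$, and let $\alpha=\sum_i\alpha_i$. In state $\omega$, the next order $X$ satisfies
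$$\mathbb P_\omega(X=d\,|\,h)=\frac{1+\alpha}{2+\alpha}=\frac{1+A}{2},\qquad A=\frac{\alpha}{2+\alpha}\in[0,\nu]. \tag{1}$$
Here $A$ is also the probability that the order is informed. The expected future gain $V_i(\omega,h)$ of trader $i$ obeys, with $\omega$ omitted and $\bar d=-d$,
$$(2+\alpha)V_i(h)=\alpha_ie+\delta\big[(1+\alpha)V_i(hd)+V_i(h\bar d)\big]. \tag{2}$$
For fixed continuation values, $V_i(h)$ is a linear-fractional function of $\alpha_i$, with derivative $(e+\delta V_i(hd)-V_i(h))/(2+\alpha)$. So $\alpha_i$ is optimal if and only if
$$\alpha_i<\kappa/N\ \Rightarrow\ V_i(h)\ge e+\delta V_i(hd),\qquad \alpha_i>0\ \Rightarrow\ V_i(h)\le e+\delta V_i(hd). \tag{3}$$

An *equilibrium* consists of strategies and quotes as above for which (3) holds whenever $e>0$. Choices at zero margin are left free. In the binary model the margin is always positive, and this is the usual perfect equilibrium in public strategies.

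We say that trader $i$ *holds back* at $(\omega,h)$ if $e>0$ and $\alpha_i<\kappa/N$. If $f$ is the fraction of traders who hold back, then (1) gives
$$A\ge\nu(1-f)\qquad\text{whenever }e>0. \tag{4}$$

**Theorem 1.** *In the binary model with $N\ge2$, for every prior, horizon and equilibrium, and for every $n$,*
$$\boxed{\ \mathbb E[G_n]\le T\left(I(Y;X_{1:n})+\frac{C}{N^2}\right)\ }$$
*Moreover,* $\mathbb E\sum_{n<\zeta}|Y-\theta_n|\le CT^2$.

Letting $n\to\infty$ gives $\mathbb E[G]\le T(H(Y)+C/N^2)$, the strategic form of the bound in [1]. The second statement says that no equilibrium delays price discovery beyond the timescale $\nu^{-2}$ found numerically in [2] for myopic traders.

**Theorem 2.** *There is an $N_0$, depending only on $\bar\nu$, with the following property. For $N\ge N_0$, every state space, every square integrable $Y$, every horizon and every equilibrium,*
$$\mathbb E[G]\le CT\sqrt{\operatorname{Var}Y},\qquad \mathbb E\sum_{n<\zeta}|Y-\theta_n|\le CT^2\sqrt{\operatorname{Var}Y}.$$

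**Theorem 3.** *In the binary model with $N=1$ and $\tau\ge\nu^{-2}$, every equilibrium satisfies*
$$c\min(\theta_0,1-\theta_0)\sqrt\tau\le\mathbb E[G]\le\sqrt{\theta_0(1-\theta_0)\,\tau}.$$

The square-root law for a monopolist is familiar from related models [4, 11, 14]. We prove it here to show that the condition $N\ge2$ in Theorem 1 is sharp. We also check that equilibria exist.

**Proposition 1 (P1).** *If $\omega$ takes finitely many values, an equilibrium exists.*

*Proof.* Allow separate buying and selling frequencies $\alpha_i^\pm(\omega,h)\in[0,\kappa/N]$, so that a buy has probability $(1+\alpha^+)/(2+\alpha^++\alpha^-)$. Profiles form a compact convex set in the product topology, and prices and values are continuous on it.

Define the set of responses for $\alpha_i^+$ as follows. It is $\{0\}$ if $Y<\max(a,\theta)$, and the whole interval if $Y=\max(a,\theta)$. If $Y>\max(a,\theta)$, it is $\{\kappa/N\}$, the whole interval or $\{0\}$ according to whether $Y-a+\delta V_i(h+)-V_i(h)$ is positive, zero or negative. Treat sales symmetrically. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by the Kakutani-Fan-Glicksberg theorem.

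At a fixed point $\operatorname{Cov}(X,Y|h)\ge0$, hence $b\le\theta\le a$. Both directions can be used only if $Y=a=b$. In that case, replace the frequencies by one-sided ones giving the same law of $X$. This changes no price and no value. ∎

## III. Proof

In the binary model, write $\rho=\theta(1-\theta)$, and let $A_y(h)$ and $f_y(h)$ be the values of $A$ and $f$ in state $y$. A subscript $n$ denotes evaluation at $X_{1:n}$. Theorem 1 reduces to the statement that holding back is rare.

**Lemma 1 (L1).** *In every equilibrium of the binary model with $N\ge2$,*
$$\mathbb E\sum_{n<\zeta}\rho_n\le CT^2,\qquad \mathbb E\sum_{n<\zeta}\rho_n(f_{0,n}+f_{1,n})\le\frac{CT^2}{N^2}.$$

*Proof of Theorem 1.* Let $g(h)$ be the expected informed gain in the next step and $I(h)=I(Y;X|h)$. Put $\bar A=\theta A_1-(1-\theta)A_0$, and let $H$ also denote the binary entropy function. Bayes' rule gives
$$g=\rho\left[\frac{A_1(1-A_0)}{1+\bar A}+\frac{A_0(1-A_1)}{1-\bar A}\right],$$
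$$I=H\Big(\frac{1+\bar A}2\Big)-\theta H\Big(\frac{1+A_1}2\Big)-(1-\theta)H\Big(\frac{1-A_0}2\Big).$$
Carmier's one-step inequality [2, Lemma 1] states that $g\le TI$ for every $\theta$ when $A_0=A_1=\nu$.

On $[0,\nu]^2$ we have $|\partial g/\partial A_y|\le C\rho$. Since $A_1-\bar A=(1-\theta)(A_0+A_1)$, we also have
$$0\le\frac{\partial I}{\partial A_1}=\theta(\operatorname{artanh}A_1-\operatorname{artanh}\bar A)\le C\nu\rho,$$
and likewise for $A_0$. Thus $g-TI$ is $C\rho$-Lipschitz in $(A_0,A_1)$. By (4), $\nu-A_y\le\nu f_y$, so
$$g(h)\le TI(h)+C\nu\rho\,(f_0+f_1).$$
Sum over the steps before $\min(n,\zeta)$ and take expectations. The chain rule and L1 give the boxed inequality. The second statement follows from L1 and $\mathbb E[|Y-\theta|\,|h]=2\rho$. ∎

The rest of this section proves L1, obtaining Theorem 2 on the way. We fix an equilibrium. Subsections A and B apply to a general asset.

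### A. The cost of holding back

Set $R=4/(1-\bar\nu)$. Each order has probability at least $2/R$ in every state. Hence one step multiplies posterior densities and likelihood ratios by a factor in $[1/R,R]$.

Set $V_i=0$ once the game has ended. Since no trade loses money, $V_i$ is a nonnegative supermartingale under $\mathbb P_\omega$. By (2), one step multiplies it by at most $R$.

Suppose that $i$ holds back. The order $d$ has probability at least $1/2$, and by (3) it lowers the conditional mean of $V_i$ by at least $e$. Therefore
$$\mathbb E_\omega[(\Delta V_i)^2\,|\,h]\ge e^2/2. \tag{5}$$
A trader waits only if his future gain fluctuates. We exploit this through concavity.

**Proposition 2 (P2).** *(i) Let $\gamma_j>0$ with $\sum_j\gamma_j<1$, and put $\ell(\xi)=1+\sum_j\gamma_j(\xi_j-1)$. For $\xi\in[0,2R]^k$,*
$$\prod_j\xi_j^{\gamma_j}\le\ell(\xi)-c\|\xi-\mathbf 1\|_1^2 .$$

*(ii) Let $B\ge0$, $\gamma_1>0$, $\gamma_2\ge0$ and $\gamma_1+\gamma_2<1$. Let $z$ be a positive $\mathbb P_\omega$-martingale with $z_{n+1}\le Rz_n$. Then $(V_i+B)^{\gamma_1}z^{\gamma_2}$ is a $\mathbb P_\omega$-supermartingale. When $i$ holds back, its expected decrease is at least $c\,e^2(V_i+B)^{\gamma_1-2}z^{\gamma_2}$.*

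*Proof.* By the weighted arithmetic-geometric mean inequality for $(\xi_1,\dots,\xi_k,1)$, the function $\ell(\xi)-\prod_j\xi_j^{\gamma_j}$ is positive except at $\mathbf 1$, where it vanishes. Its Hessian there is $\operatorname{diag}(\gamma)-\gamma\gamma^{\mathsf T}$, which is positive definite. Compactness gives (i).

For (ii), apply (i) to the one-step ratios of $V_i+B$ and $z$, omitting $z$ if $\gamma_2=0$. Then use $\mathbb E_\omega[\ell]\le1$ and (5). If $V_i+B=0$, it stays zero and $i$ does not hold back. ∎

**Proposition 3 (P3).** *Let $\varepsilon>0$. Among the $m$ steps following $h$, let $Z_i$ count those at which $i$ holds back with margin at least $\varepsilon$. Then*
$$\varepsilon\,\mathbb E_\omega[Z_i|h]\le C\sqrt m\;V_i(\omega,h).$$

*Proof.* Put $v=V_i(\omega,h)$ and $B=\varepsilon\sqrt m$. The total expected decrease of $\sqrt{V_i+B}$ is at most $\sqrt{v+B}-\sqrt B\le v/\sqrt B$. By P2, each counted step with $V_i\le B$ contributes at least $c\varepsilon^2B^{-3/2}$. The expected number of such steps is thus at most $CBv/\varepsilon^2$. By Markov's inequality, the expected number of steps with $V_i>B$ is at most $mv/B$. Both bounds are at most $C\sqrt m\,v/\varepsilon$. ∎

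We also need a bound on the gain by the price movement. Since $b\le\theta\le a$, we have $Ae\le dA(Y-\theta)$. Hence
$$g(h)=\mathbb E[Ae|h]\le\operatorname{Cov}(X,Y|h)=\mathbb E[X\Delta\theta|h]\le\mathbb E[(\Delta\theta)^2|h]^{1/2}. \tag{6}$$
The price is a martingale, so the Cauchy-Schwarz inequality gives, for every stopping time $\sigma\le\zeta$,
$$\mathbb E[G_\sigma]\le\big(\mathbb E[\sigma]\;\mathbb E[(\theta_\sigma-\theta_0)^2]\big)^{1/2}. \tag{7}$$
The same holds from any live history.

### B. Large populations and arbitrary assets

At a live history $h$, define
$$D=\mathbb E\big[|Y-\theta|\,\big|h\big],\quad s=\sqrt{\operatorname{Var}(Y|h)},\quad W=\sum_i\mathbb E[V_i|h],\quad S=\mathbb E\Big[\sum_{|h|\le n<\zeta}|Y-\theta_n|\,\Big|\,h\Big].$$
Thus $W$ is the remaining gain and $S$ the remaining pricing error. At any later step the mean absolute pricing error is at most $2D$, so
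$$W\le S\le2\tau D. \tag{8}$$

The variance is not a suitable measure of progress, because it may be carried by a remote tail that trading does not yet affect. We use another one. For $y\in\mathbb R$, put
$$u_\pm(y)=\mathbb E\big[|Y-y|+(\pm(Y-y))^+\,\big|h\big],\qquad v(y)=\mathbb E[(Y-y)^2|h].$$
For $\eta\in\{1/6,1/3\}$, let
$$\Phi_\eta(h)=\min_y\;\big(u_+(y)u_-(y)\big)^{(1-\eta)/2}\,v(y)^{\eta/2}.$$
We always have $u_\pm\ge\mathbb E[|Y-y|\,|h]\ge D/2$ and $v\ge s^2$. The choice $y=\theta$ gives $u_\pm=3D/2$ and $v=s^2$. Hence
$$(D/2)^{1-\eta}s^\eta\le\Phi_\eta\le(3D/2)^{1-\eta}s^\eta, \tag{9}$$
and in particular $D/2\le\Phi_\eta\le3s/2$. At a minimizer $y_*$ we must have $\sqrt{u_+u_-}\le3D/2$. It follows that
$$|\theta-y_*|\le\mathbb E[|Y-y_*|\,|h]\le3D/2,\qquad u_\pm(y_*)\le3D. \tag{10}$$

**Lemma 2 (L2).** *Let $N\ge1$, let $h$ be live, and count time and gains from $h$. There are an integer $m\le C\big(T+\frac{W}{ND}\big)^2$ and a stopping time $\sigma\le\min(m,\zeta)$ such that, writing $h_\sigma$ for the history at time $\sigma$,*
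$$\mathbb E[G_\sigma|h]\le CD\sqrt m,\qquad \mathbb E\big[\Phi_\eta(h_\sigma)\mathbf 1_{\sigma<\zeta}\,\big|h\big]\le(1-c)\,\Phi_\eta(h).$$

*Proof.* All expectations are conditional on $h$, and $\theta_0$, $D$, $W$, $y_*$ refer to $h$. For the moment $m\ge1$ is arbitrary.

*Step 1: the stopping time.* Keep $y_*$ fixed. Let $\xi_n\in\mathbb R_+^3$ be the triple $(u_+(y_*),u_-(y_*),v(y_*))$ at time $n$, with each coordinate divided by its initial value. This is a martingale starting at $\mathbf 1$. Since $u_+-u_-=\theta-y_*$, (10) gives
$$|\theta_n-\theta_0|\le3D\,\|\xi_n-\mathbf 1\|_1. \tag{11}$$
Call a live history *calm* if $\|\xi-\mathbf 1\|_1\le1/6$ after each of the two possible next orders. Let $\sigma_0$ be the minimum of $m$, $\zeta$ and the first time at which the history is not calm. Put $\sigma=\sigma_0+1$ if $\sigma_0<\min(m,\zeta)$, and $\sigma=\sigma_0$ otherwise.

Then $\|\xi_{\sigma_0}-\mathbf 1\|_1\le1/6$ and $\xi_\sigma\in[0,2R]^3$. By (7) and (11),
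$$\mathbb E[G_{\sigma_0}]\le\mathbb E[G_\sigma]\le CD\sqrt m. \tag{12}$$

*Step 2: the market cannot stay calm for long.* Suppose that $\mathbb P(\sigma_0<m)\le1/20$. Before $\sigma_0$, both quotes lie within $D/2$ of $\theta_0$. The margin is therefore at least
$$\varepsilon(\omega)=(|Y-\theta_0|-D/2)^+,$$
and $\mathbb E[\varepsilon]\ge D/2$. By (10), the conditional mean of $\varepsilon$ at time $\sigma_0$ is at most $\frac76\cdot3D+\frac32D=5D$. Hence $\mathbb E[\varepsilon\mathbf 1_{\sigma_0=m}]\ge D/4$.

Use (4), and apply P3 for each $i$ and each $\omega$ with $\varepsilon(\omega)>0$:
$$\mathbb E[G_{\sigma_0}]\ge\nu\,\mathbb E\sum_{n<\sigma_0}\varepsilon(1-f_n)\ge\nu\left(\frac{mD}{4}-\frac{C\sqrt m\,W}{N}\right).$$
Comparison with (12) gives $\sqrt m\le C_1\big(T+\frac W{ND}\big)$, where $C_1$ depends only on $\bar\nu$. We now take for $m$ the least positive integer violating this inequality. It has the required size because $T\ge c$, and it satisfies $\mathbb P(\sigma_0<m)>1/20$.

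*Step 3: the potential drops.* Let $\gamma=(\frac{1-\eta}2,\frac{1-\eta}2,\frac\eta2)$ and $\Psi=\prod_j\xi_{\sigma,j}^{\gamma_j}$. Using $y_*$ as a trial point gives $\Phi_\eta(h_\sigma)\le\Phi_\eta(h)\Psi$. With $\ell$ as in P2, we have $\mathbb E[\ell(\xi_\sigma)]=1$ and
$$\Gamma:=\ell(\xi_\sigma)-\Psi\mathbf 1_{\sigma<\zeta}\ge0 .$$
On the event $\sigma_0<m$ there are two cases. If $\sigma_0=\zeta$, then $\Gamma=\ell(\xi_\sigma)\ge\eta/2$. Otherwise the history at $\sigma_0$ is not calm. Then, with conditional probability at least $1/R$, we have $\|\xi_\sigma-\mathbf 1\|_1>1/6$, and so $\Gamma\ge c$ by P2(i). Thus $\mathbb E[\Gamma]\ge c$, which is the claim. ∎

*Proof of Theorem 2.* Let $M=\sup_hW/\Phi_{1/6}$ over live histories. It is finite by (8). Splitting the gain at the time $\sigma$ of L2 gives
$$W\le CTD+\frac{C}{N}W+(1-c)M\Phi_{1/6}.$$
Divide by $\Phi_{1/6}\ge D/2$ and take the supremum:
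$$cM\le CT+CM/N.$$
If $N\ge N_0:=\lceil2C/c\rceil$, the last term can be absorbed, and
$$W(h)\le CT\,\Phi_{1/6}(h)\quad\text{at every live history.} \tag{13}$$
With (9), this proves the bound on the gain.

Now apply L2 with $\eta=1/3$. By (9), (13) and $s\ge D$, we have $m\le CT^2(s/D)^{1/3}$, so $Dm\le CT^2\Phi_{1/3}$. Let $M'=\sup_hS/\Phi_{1/3}$, again finite by (8). Then
$$S\le2Dm+(1-c)M'\Phi_{1/3},$$
which gives $M'\le CT^2$. ∎

### C. From values to waiting times

For the rest of Section III we work in the binary model. Here $D=2\rho$, $s=\sqrt\rho$ and $S=2\,\mathbb E[\sum_n\rho_n|h]$, where sums run over the remaining steps. Pinsker's inequality and (6) give
$$I(h)\ge\tfrac12\rho(A_0+A_1)^2,\qquad g(h)\le\rho(A_0+A_1)\le\sqrt{2\rho I(h)}. \tag{14}$$
The chain rule gives $\mathbb E[\sum_nI_n|h]\le H(\theta)$.

Write $p_y=\mathbb P(Y=y|h)$. For $B>0$ and $0<\eta<1/4$, call trader $i$ *$(B,\eta)$-poor* at $(y,h)$ if
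$$p_yV_i(y,h)\le B\rho^{1-\eta}.$$
For fixed $y$, being poor and holding back are properties of $h$ alone.

**Proposition 4 (P4).** *Fix $i$ and $y$. Let $\chi_n$ indicate that $i$ is $(B,\eta)$-poor and holds back at $(y,X_{1:n})$. At every live history,*
$$\mathbb E\Big[\sum_n\rho_n\chi_n\,\Big|\,h\Big]\le CB^2\rho^{1-2\eta}.$$

*Proof.* Write $p=p_y$. The odds $z=(1-p)/p$ form a $\mathbb P_y$-martingale. Let $F=V_i^{\gamma_1}z^{\gamma_2}$, where
$$\gamma_1=\frac{1-4\eta}{1-2\eta},\qquad\gamma_2=\frac{\eta}{1-2\eta}.$$
These exponents satisfy
$$\gamma_1+2\gamma_2=1,\qquad\eta(2-\gamma_1)=\gamma_2,\qquad\eta\gamma_1+\gamma_2=2\eta.$$
Being poor means $V_i\le B(1-p)z^\eta/(1-p)^{\eta}=Bp^{-\eta}(1-p)^{1-\eta}$. The margin is the posterior probability of the other state after the order $d$, so $e\ge(1-p)/R$. By P2, when $\chi_n=1$ the expected decrease of $F$ is at least
$$c(1-p)^2\big(Bp^{-\eta}(1-p)^{1-\eta}\big)^{\gamma_1-2}z^{\gamma_2}=cB^{\gamma_1-2}(1-p).$$
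If $i$ is poor at $(y,h)$, then $F(h)\le B^{\gamma_1}p^{-2\eta}(1-p)^{1-2\eta}$. Therefore
$$\mathbb E_y\Big[\sum_n(1-p_n)\chi_n\,\Big|\,h\Big]\le CB^2p^{-2\eta}(1-p)^{1-2\eta}.$$
Multiply by $p$. For a function $\varphi_n$ of the history at time $n$, Bayes' rule gives $p\,\mathbb E_y[\varphi_n|h]=\mathbb E[p_n\varphi_n|h]$, and the claim follows.

For a general $h$, apply this bound at the first live history at which $i$ is poor. Since $\rho^{1-2\eta}$ is a bounded concave function of $\theta$, optional stopping completes the proof. ∎

**Proposition 5 (P5).** *Suppose that at least $3N/4$ traders are $(B,\eta)$-poor at every live $(y,h)$ with $p_y\le1/2$. Then at every live history*
$$S\le C(B^2+T^2)\rho^{1-2\eta}.$$

*Proof.* At each history choose $y$ with $p_y\le1/2$.

If $f_y\ge1/2$, at least $N/4$ traders are poor and hold back. Sum P4 over $i$ and $y$ and divide by $N/4$. These histories contribute at most $CB^2\rho^{1-2\eta}$ to $S$.

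If $f_y<1/2$, then $A_y\ge\nu/2$, and (14) gives $\rho_n\le8I_n/\nu^2$. These histories contribute at most $CT^2H(\theta)\le CT^2\rho^{1-2\eta}$. ∎

### D. Two traders suffice

The absorption argument of Subsection B needs $N$ to be large. For small $N$ we use a different fact. A trader who holds back would lose nothing by abstaining. When everyone holds back, a trader's absence removes on average a fraction $1/N\le1/2$ of the informed frequency. Half of that frequency turns out to be just enough to keep the market maker's log-odds from drifting away from the truth.

Fix a state $y$ and put
$$V=\sum_iV_i(y,\cdot),\qquad L=\log\frac{1-p_y}{p_y},\qquad K=\frac{2N}{\nu}.$$

**Proposition 6 (P6).** *Let $N\ge2$ and $\Lambda\ge0$. Suppose that $V\le K$ at all live histories with $L\le-\Lambda$. Then at all other live histories*
$$V\le\phi(L):=K(1+\Lambda+\log R+L).$$

*Proof.* By symmetry take $y=1$. Consider a live $h$ with $L>-\Lambda$, and let $V_\pm$, $L_\pm$ refer to $h\pm$. Since $L_\pm\ge L-\log R$, we have $\phi(L_\pm)\ge K$. Let $\alpha$ and $\beta$ be the total informed frequencies in states 1 and 0. We show that there are a number $w\ge0$ and probability weights $\pi_\pm$ such that
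$$V\le w+\delta\sum_\pm\pi_\pm V_\pm,\qquad\phi(L)\ge w+\sum_\pm\pi_\pm\phi(L_\pm). \tag{15}$$

*Case 1: some trader does not hold back.* Then $A_1\ge\nu/N$. Let $\pi$ be the law of the order in state 1, and let $w=A_1$. The first inequality follows from (2) and $e\le1$. The mean decrease of $L$ under $\pi$ is the Kullback-Leibler divergence between the laws of the order in states 1 and 0. By Pinsker's inequality it is at least $A_1^2/2\ge A_1/K$. This gives the second inequality.

*Case 2: all traders hold back.* Summing (3) gives $V-\delta V_+\ge Ne\ge2e$. Put $t=\alpha/2$, so that $\alpha e\le t(V-\delta V_+)$. Inserting this into the sum of the equations (2) yields
$$(2+t)V\le\delta\big[(1+t)V_++V_-\big].$$
Take $w=0$ and $\pi_+=(1+t)/(2+t)$. By Bayes' rule,
$$L_+-L=\log\frac{1+t}{(1+2t)(1+\beta/2)},\qquad L_--L=\log\frac{(1+t)(1+\beta)}{1+\beta/2}.$$
Consequently $(1+t)(L_+-L)+(L_--L)$ equals
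$$\Big[\log(1+t)-(1+t)\log\Big(1+\frac t{1+t}\Big)\Big]+\Big[\log(1+\beta)-(2+t)\log\Big(1+\frac\beta2\Big)\Big]. \tag{16}$$
The first bracket is nonpositive by concavity of $x\mapsto\log(1+x)$. The second is nonpositive because $1+\beta\le(1+\beta/2)^2$. This proves (15).

From (15) and $\phi(L_\pm)\ge0$ we obtain
$$V-\phi(L)\le\delta\max_\pm\big(V_\pm-\phi(L_\pm)\big).$$
Suppose the left side is positive. Then $\delta>0$, and at some live successor the excess is at least $1/\delta$ times as large. That successor has $L>-\Lambda$, since otherwise $V_\pm\le K\le\phi(L_\pm)$ there. The argument can therefore be repeated forever. This is impossible for a fixed horizon. For a geometric horizon it contradicts $V\le\tau$. ∎

**Lemma 3 (L3).** *For every $N\ge2$, at every live history,* $W\le CT\rho^{11/12}$.

*Proof.* For $N\ge N_0$ this is (13), since $\Phi_{1/6}\le C\rho^{11/12}$ by (9).

Let $2\le N<N_0$, so that $T\le K\le CT$. Let $M=\sup_hW/\rho^{11/12}$, which is finite by (8). We bound $M$ by its own logarithm.

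Fix either state $y$. When $L\le0$, we have $p_y\ge1/2$ and $\rho\le\exp L$. Hence
$$V\le W/p_y\le2M\exp(11L/12).$$
The hypothesis of P6 therefore holds with
$$\Lambda=\tfrac{12}{11}\log(2+2M/K).$$
When $p_y\le1/2$, P6 then gives $V\le CK\Lambda(1+L)\le CK\Lambda\,p_y^{-1/24}$. So every trader is $(CK\Lambda,\frac1{24})$-poor at such a pair $(y,h)$. By P5,
$$S\le CK^2\Lambda^2\rho^{11/12}.$$
By (14) and the Cauchy-Schwarz inequality,
$$W\le\sqrt{S\,H(\theta)}\le CK\Lambda\,\rho^{11/12}.$$
Taking the supremum gives $M/K\le C\log(2+2M/K)$. Thus $M\le CK\le CT$. ∎

### E. Proof of Lemma 1

We have $\sum_ip_yV_i(y,h)\le W$. By L3 and Markov's inequality, at least $3N/4$ traders are $(CT,\frac1{12})$-poor at every live $(y,h)$. P5 gives
$$S\le CT^2\rho^{5/6} \tag{17}$$
at every live history. This proves the first assertion.

The bound (17) now improves our estimate of each trader's value. Trader $i$ places the next order with probability at most $\kappa/(2N)\le C\nu/N$, and his margin in state $y$ is at most $1-p_y$. Hence
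$$p_yV_i(y,h)\le\frac{C\nu}N\,\mathbb E\Big[\sum_n\rho_n\,\Big|\,h\Big]\le\frac{CT}{N}\rho^{5/6}.$$
Every trader is thus $(CT/N,\frac16)$-poor in both states at all live histories. Apply P4 at the initial history, average over $i$ and sum over $y$:
$$\mathbb E\sum_{n<\zeta}\rho_n(f_{0,n}+f_{1,n})\le\frac{CT^2}{N^2}\,\rho_0^{2/3}.$$
This proves L1 and completes the proof of Theorem 1. ∎

## IV. The single trader

We now prove Theorem 3. The upper bound is (7) with $\sigma=\zeta$.

For the lower bound, fix the equilibrium quotes. By the one-shot deviation principle, (3) implies that the trader's equilibrium value is at least the payoff of any other strategy. We test the frequency suggested in [2], namely $A=\tau^{-1/2}$ at every step. It is feasible because $\tau\ge\nu^{-2}$.

Let $Q_y$ be the law of the first $\tau$ orders under this strategy in state $y$, given $\zeta\ge\tau$. Let $Q$ be the uniform law on $\{\pm1\}^\tau$. At every history, the margins in the two states add up to
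$$(1-a)+b\ge\frac{1-\theta}R+\frac\theta R=\frac1R.$$
Let $E_y$ be the event that the margins in state $y$ sum to at least $\tau/(2R)$ over the first $\tau$ steps. The events $E_0$ and $E_1$ cover all order sequences, so $Q(E_y)\ge1/2$ for some $y$. By the Cauchy-Schwarz inequality,
$$\frac14\le Q(E_y)^2\le Q_y(E_y)\;\mathbb E_Q\Big[\frac{dQ}{dQ_y}\Big]=Q_y(E_y)\Big(1-\frac1\tau\Big)^{-\tau}\le4\,Q_y(E_y).$$
For both kinds of horizon, $\mathbb P(\zeta\ge\tau)\ge1/3$. In state $y$ the strategy therefore earns at least
$$\frac13\cdot\frac1{16}\cdot\tau^{-1/2}\cdot\frac{\tau}{2R}=\frac{\sqrt\tau}{96R}.$$
The value in the other state is nonnegative, and the lower bound follows. ∎

For fixed $\nu$ and $\theta_0$, Theorems 1 and 3 show that splitting the same trading opportunities between two traders reduces the total gain to a fraction $O(\tau^{-1/2})$ of the monopoly gain.

## V. Discussion

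In the binary market without bluffing, the second law of [1, 2] survives strategic timing, up to an additive term $CT/N^2$, as soon as the information is shared. This holds for a geometric horizon as well as a fixed one, so it does not come from unravelling at a known last step. The proof has the structure
$$P2\Rightarrow P3\Rightarrow L2\Rightarrow\text{Theorem 2},\qquad P2\Rightarrow P4\Rightarrow P5,$$
$$(13),\,P5,\,P6\Rightarrow L3,\qquad L3,\,P4,\,P5\Rightarrow L1\Rightarrow\text{Theorem 1}.$$
Fluctuations of the gain, which [2] examined numerically, drive the argument. Restraint requires a trader's future gain to fluctuate, and a nonnegative supermartingale of moderate size cannot fluctuate for long.

Two assumptions are essential to our proofs. The ban on bluffing makes each $V_i$ a supermartingale and makes informed orders reveal the value. The restriction to public strategies, which do not depend on a trader's private record of his own trades, gives (3) at every history. We make no claim about equilibria that violate either assumption.

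The case $N=2$ is borderline. The first bracket in (16) vanishes to second order in $t$, so its sign relies on the precise trading protocol, here the repetition of declined draws. The rate for a duopoly need not carry over to other protocols. Indeed, the formal expansion in [10] suggests a slower decay of the duopoly rent in Kyle's auctions.

We have not computed $N_0$, and we do not know the smallest population for which Theorem 2 holds for all assets. Nor do we know whether the correction $C/N^2$ in Theorem 1 has the optimal order. Existence of equilibrium is proved only for finitely many states, although Theorem 2 applies to any equilibrium on any state space.
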